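\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title[Non-holonomic cost of the MaxTSP in one dimension]{Non-holonomic average cost of the Maximum Traveling Salesman Problem on an even number of uniform points on a line, with concave power costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{abstract}
We study the Maximum Traveling Salesman Problem on an even number $N$ of independent uniform points of the unit interval, with edge cost $|x-y|^p$ and $0<p<1$. This is the case left open by the exact formulas of Caracciolo and Vanoni. We prove that the average optimum exceeds their lower bound by $(c_p+o(1))N^{-3}\log^4N$, with $c_p$ explicit. We then show that no formula built from holonomic sequences by algebraic operations gives this average. The best asymptotic error bound that such a formula can achieve is $2c_pN^{-3}\log^3N\log\log N$, and it is attained. For arbitrary non-atomic distributions on the interval the corresponding excess is $\mathcal O(N^{-1/2})$, and this order is sharp.
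\end{abstract}

\maketitle

\section{Introduction}

A random combinatorial optimization problem can be read as a disordered system whose ground-state energy is the optimal cost. For the Traveling Salesman Problem with independent edge weights, this point of view led to a prediction for the average optimum~\cite{MP,KM} which was later proved~\cite{Wastlund}. In Euclidean problems the weights
\be
w_{ij}=\phi(|x_i-x_j|)
\ee
are all determined by $N$ random positions, and exact results at finite $N$ are rare. Many of them concern one dimension. There the optimal cycle may depend only on the order of the points, a phenomenon which goes back to Supnick~\cite{Supnick}, and its average cost is then a sum of Beta integrals.

Caracciolo and Vanoni~\cite{CV} recently carried out this computation for the Maximum Traveling Salesman Problem (MaxTSP), with uniform points in $[0,1]$ and $\phi(x)=x^p$. They express the average optimal cost
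\begin{enumerate}
\item[i)] for $p>1$, by Gamma and hypergeometric functions;
\item[ii)] for $0<p<1$ and $N$ odd, by Gamma functions;
\item[iii)] for $-1<p<0$, again by Gamma functions.
\end{enumerate}
For $p\le-1$ the average diverges. When $0<p<1$ and $N$ is even there are $N/2$ competing cycles, as in the classical problem of points in convex position~\cite{QS,Kalmanson}. In this case~\cite{CV} gives a lower bound, the average cost of one cycle $\bar h$, and conjectures that the missing amount $\Delta_N$ is $\mathcal O(1/N)$. The same difficulty had appeared in~\cite{CDMV} for the minimum problem (MinTSP) with $p<0$ and $N$ even, where only a one-sided bound was obtained.

In this paper we determine how far the exact solution can be extended to this case. For uniform points, $0<p<1$ and $N$ even, we prove that
\be\label{intro}
\Delta_N=\frac{c_p}{N^3}\Big[\log^4N+2\log^3N\,\log\log N+\mathcal O(\log^3N)\Big],
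\qquad c_p=\frac{|p|(1-p)^2}{2^{p+3}}.
\ee
So the conjecture holds, with almost two powers of $N$ to spare. However, the list above cannot be completed by a formula of the same kind. For each parity of $N$, its entries are \emph{holonomic}: they satisfy linear recurrences with polynomial coefficients. We show that the missing average is not holonomic, and that allowing quotients, radicals and maxima of holonomic sequences does not help. Such expressions can reproduce the first term of~\eqref{intro}, but none of them reduces the remaining error by a constant factor for all large even $N$. Both results also hold for the MinTSP with $p<0$.

We also ask how much depends on the distribution of the points. For $0<p<1$ the order $N^{-3}\log^4N$ persists for positive Lipschitz densities on $[0,1]$. Over all non-atomic distributions the worst order is $N^{-1/2}$, so the conjectured estimate does not extend to them.

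The reduction to $N/2$ cycles is known~\cite{QS,Kalmanson,CDMV}, and we rederive it in the form we need. The use of an iterated logarithm to rule out holonomicity, after subtracting harmonic numbers, is due to Flajolet, Gerhold and Salvy~\cite{FGS}, who applied it to the sequence of primes. They work with generating functions. We work with the sequences themselves, in order to cover algebraic operations.

Section~\ref{problem} fixes the notation and the meaning of ``closed form''. Section~\ref{lemmas} contains the Lemmas. The average cost is evaluated in Section~\ref{average}, and the lower bound for closed forms is proved in Section~\ref{closed}. Other distributions are treated in Section~\ref{other}, and Section~\ref{end} summarizes the results. Appendix~\ref{app} proves the growth estimate that we use for holonomic sequences.

\section{The problem}\label{problem}

Throughout the paper $N=2k\ge4$ and $L=\log N$. The vertices of the complete graph $\mathcal K_N$ have positions $x_1<\dots<x_N$ in $[0,1]$. Until Section~\ref{other}, these are the order statistics of $N$ independent uniform points. A Hamiltonian cycle $h$ has cost $E(h)=\sum_{\{i,j\}\in h}w_{ij}$, and $E_{\max}=\max_hE(h)$.

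We call $\phi:(0,1]\to\mathbb R$ \emph{admissible} if it is concave and nondecreasing, satisfies $|\phi(x)|\le Cx^{-A}$ for some $A,C>0$, and is of class $C^3$ near $1/2$ with $\phi''(1/2)<0$. These conditions force $\phi'(1/2)>0$. We put
\be
\kappa=-\phi''(1/2),\qquad \lambda=\phi'(1/2),\qquad c_\phi=\frac{\kappa^2}{64\lambda}.
\ee
The main examples are $\phi(x)=x^p$ with $0<p<1$, and $\phi(x)=-x^p$ with $p<0$. The second is the MinTSP of~\cite{CDMV} with the sign reversed. In both, $c_\phi$ is the constant $c_p$ of~\eqref{intro}.

The cycle $\bar h$ has the edges
\be
\{1,k+1\},\quad\{k,N\},\quad\text{and}\quad\{i,k+i+1\},\ \{i+1,k+i\}\quad(1\le i<k).
\ee
It consists of two zigzag paths between the left and right halves of the points, joined at both ends. The quantity we study is
\be
\Delta_N=\EE\big[E_{\max}-E(\bar h)\big].
\ee
The difference $x_{l+s}-x_l$ has a Beta distribution, so for $s+\alpha>0$
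\be\label{beta}
b_\alpha(s):=\EE\big[(x_{l+s}-x_l)^\alpha\big]=\frac{\Gamma(N+1)\,\Gamma(s+\alpha)}{\Gamma(N+\alpha+1)\,\Gamma(s)}.
\ee
With edge cost $x^p$, the average cost of $\bar h$ is therefore~\cite{CDMV,CV}
\be\label{ebar}
\bar{\mathcal E}_N=(k-1)\big[b_p(k-1)+b_p(k+1)\big]+2\,b_p(k).
\ee

To define closed forms, let $\mathcal S$ be the ring of complex sequences $(u_k)$ with termwise operations, two sequences being identified when they agree for all large $k$. A sequence is \emph{holonomic} if
\[
P_0(k)u_k+P_1(k)u_{k+1}+\dots+P_d(k)u_{k+d}=0
\]
for some complex polynomials $P_i$, not all zero. Holonomic sequences form a subring $\mathcal P\subset\mathcal S$ which is closed under partial sums~\cite{Stanley}. It contains every sequence for which $u_{k+1}/u_k$ is rational in $k$. Hence it contains $\bar{\mathcal E}_{2k}$, the harmonic numbers $H_{2k}=\sum_{i\le2k}1/i$, and all the exact averages of~\cite{CV}, taken along $N=2k$ or $N=2k+1$.

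Let $\mathcal C$ be the smallest subring of $\mathcal S$ which contains $\mathcal P$ and has the following two properties:
\begin{enumerate}
\item[(a)] if $u\in\mathcal C$ and $u_k\ne0$ for all large $k$, then $1/u\in\mathcal C$;
\item[(b)] if $u\in\mathcal S$ is a root of a monic polynomial with coefficients in $\mathcal C$, then $u\in\mathcal C$.
\end{enumerate}
A \emph{closed form} is an element of $\mathcal C$. Property (b) allows radicals. It also allows the maximum of two real closed forms $u,v$, which is a root of $(X-u)(X-v)$.

\section{The main Lemmas}\label{lemmas}

\subsection{The competing cycles}
Read the labels modulo $N$, set $w_{ii}=0$, and define
\be
g_{ab}=w_{a,b}+w_{a+1,b+1}-w_{a,b+1}-w_{a+1,b},\qquad G_j=g_{j,j+k}\quad(0\le j<k).
\ee
Let $h_j$ be the cycle obtained from $\bar h=h_0$ by adding $j$ to every label. The proof of the first Lemma uses the decomposition of a Kalmanson matrix into circular cuts~\cite{CF,CFT}.

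\begin{lem}\label{cuts}
Let $\phi$ be concave and nondecreasing. Then $G_j\ge0$, and $E(h_j)-G_j$ does not depend on $j$. For every Hamiltonian cycle $h$ there is an index $j$, independent of the positions, such that $E(h)\le E(h_j)$. In particular,
\be\label{excess}
E_{\max}-E(\bar h)=\Big(\max_{1\le j<k}G_j-G_0\Big)_+ .
\ee
\end{lem}

\begin{proof}
An unordered pair $\{a,b\}$ of distinct residues defines a cut of the vertices into the arcs $\{a+1,\dots,b\}$ and $\{b+1,\dots,a\}$. For $1\le i<j\le N$, telescoping gives
\[
\sum_{a=i}^{j-1}\ \sum_{b=j}^{i+N-1}g_{ab}=2w_{ij},
\]
and the sum runs exactly over the cuts which separate $i$ from $j$. Thus
\be\label{decomp}
E(h)=\frac12\sum_{\{a,b\}}g_{ab}\,n_{ab}(h),
\ee
where $n_{ab}(h)$ is the number of edges of $h$ across the cut.

Let $s$ be the size of the smaller arc. If $s=1$, then $n_{ab}(h)=2$ for every $h$. If $s\ge2$, the vertices $a,a+1,b,b+1$ are distinct, and $g_{ab}$ is the cost of their crossing matching minus that of a non-crossing one. The crossing matching costs at least as much as the nested one by concavity, and as the parallel one by monotonicity~\cite[Section~3]{CV}. So $g_{ab}\ge0$.

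For $s<k$ we have $n_{ab}(h)\le2s$. Every $h_j$ attains this bound, because its edges join labels at circular distance at least $k-1$, and so none lies inside the smaller arc.

There remain the $k$ cuts $\{j,j+k\}$. For these $n_{j,j+k}(h)$ is even, and it equals $N$ only if the cut is a bipartition of $h$. A connected graph has at most one bipartition. So at most one of these $k$ numbers is $N$, and the others are at most $N-2$. The cycle $h_j$ has the value $N$ on the cut $\{j,j+k\}$. It has the value $N-2$ on the others, since an arc of $k$ vertices can contain only one of its edges, the one joining the two ends. All the claims now follow from~\eqref{decomp}.
\end{proof}

For $1\le j<k$ let $R_j=(x_j,x_{j+1})\times(x_{j+k},x_{j+k+1})$. Whenever $\phi$ is $C^2$ on the range of distances involved,
\begin{align}
G_j&=\iint_{R_j}|\phi''(v-u)|\,du\,dv\qquad(1\le j<k),\label{Gj}\\
G_0&=\int_{x_k}^{x_{k+1}}\big[\phi'(u-x_1)+\phi'(x_N-u)\big]\,du.\label{G0}
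\end{align}
So $G_0$ is of the order of one spacing, while each of its competitors is of the order of a product of two spacings.

\subsection{The largest product of two spacings}
Let $Z_n=\max_{i\le n}2\sqrt{\xi_i\xi_i'}$, where all the $\xi_i,\xi_i'$ are independent exponential variables of mean one. We write $K_1$ for the modified Bessel function and $\gamma$ for Euler's constant.

\begin{lem}\label{extreme}
For $r>0$, $\PP(Z_n\le r)=(1-rK_1(r))^n$. For every fixed integer $m\ge1$, as $n\to\infty$,
\[
\EE[Z_n^m]=\log^mn+m\Big(\frac12\log\log n+\gamma+\frac12\log\frac\pi2+o(1)\Big)\log^{m-1}n .
\]
\end{lem}

\begin{proof}
By the integral representation and the asymptotics of $K_1$~\cite[10.32.10, 10.40.2]{DLMF},
\[
\tau(r):=\PP\big(2\sqrt{\xi_1\xi_1'}>r\big)=\int_0^\infty e^{-t-r^2/(4t)}\,dt=rK_1(r)\sim\sqrt{\frac{\pi r}2}\,e^{-r}
\]
as $r\to\infty$. Put $r_n=\log n+\frac12\log\log n+\frac12\log\frac\pi2$ and $Y_n=Z_n-r_n$. Uniformly for $y\ge-r_n/2$,
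\[
n\,\tau(r_n+y)=(1+o(1))\sqrt{\frac{r_n+y}{\log n}}\;e^{-y}.
\]
Hence $\PP(Y_n\le y)\to\exp(-e^{-y})$, the Gumbel law, whose mean is $\gamma$.

For large $n$ the same estimate gives $\PP(Y_n>y)\le C\sqrt{1+y}\,e^{-y}$ for $y\ge0$, and
\[
\PP(Y_n\le-y)\le\PP(Y_n\le-y/2)\le\exp\big(-\tfrac12e^{y/2}\big)\qquad(0\le y\le r_n).
\]
Also $Y_n\ge-r_n$. So each moment of $|Y_n|$ is bounded in $n$, and $\EE[Y_n]\to\gamma$. Expanding $(r_n+Y_n)^m$ completes the proof.
\end{proof}

\subsection{The growth of closed forms}
A \emph{scale} is a function
\[
W(k)=\exp\Big(\alpha_0k\log k+\sum_s\alpha_sk^s\Big)\,k^\theta(\log k)^t,
\]
where $s$ runs over finitely many rationals in $(0,1]$, the numbers $\alpha_0,\alpha_s,\theta$ are real, and $t$ is a nonnegative integer. Scales are totally ordered by growth. The ratio of the smaller to the larger of two distinct scales is $\mathcal O(1/\log k)$.

\begin{lem}\label{size}
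For every nonzero $u\in\mathcal P$ there is a scale $W$ such that
\[
0<\limsup_{k\to\infty}\frac{|u_k|}{W(k)}<\infty.
\]
\end{lem}

This is a consequence of the Birkhoff--Trjitzinsky theory~\cite{BT}. The analytic part of that theory is delicate (see~\cite[Note~1]{FGS}), so Appendix~\ref{app} gives a proof which uses only its formal part.

\begin{lem}\label{gap}
There is no closed form $v$ such that $c\log\log k\le|v_k|\le C\log\log k$ for some $c,C>0$ and all large $k$.
\end{lem}

\begin{proof}
We first show that every $v\in\mathcal C$ satisfies a relation
\be\label{relation}
\sum_{i\in I}q_i\,v^i=0\quad\text{in }\mathcal S,
\ee
where $I$ is a nonempty finite set of nonnegative integers and $q_i\in\mathcal P\setminus\{0\}$. Some care is needed because $\mathcal P$ has zero divisors. Choose a minimal prime ideal $\mathfrak p$ of $\mathcal P$, and invert the elements of $\mathcal P\setminus\mathfrak p$ in both $\mathcal P$ and $\mathcal S$. Since $\mathcal P$ has no nonzero nilpotents, $\mathcal P_{\mathfrak p}$ is a field, and $\mathcal S_{\mathfrak p}$ is a commutative algebra over it.

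The sequences whose image in $\mathcal S_{\mathfrak p}$ is integral over this field form a ring containing $\mathcal P$. This ring has property (a), by reversing the polynomial, and property (b), by transitivity of integrality. It therefore contains $\mathcal C$. Clearing denominators in a monic equation for the image of $v$ gives $s\,(q_mv^m+\dots+q_0)=0$ in $\mathcal S$, with $s,q_i\in\mathcal P$ and $s,q_m\notin\mathfrak p$. As $sq_m\ne0$, this is a relation of the form~\eqref{relation}.

Now suppose that $v$ has the stated growth. Let $W_i$ be the scale of $q_i$ in Lemma~\ref{size}. Among the indices whose scale is largest, let $m$ be the greatest. Then $W_i|v|^i=o(W_m|v|^m)$ for every other $i\in I$. Indeed, either $W_i/W_m=\mathcal O(1/\log k)$, or $W_i=W_m$ and $i<m$. Dividing~\eqref{relation} by $v^m$ gives $q_m=o(W_m)$, contrary to Lemma~\ref{size}.
\end{proof}

\section{Average optimal cost}\label{average}

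We can now evaluate the amount missing from the lower bound of~\cite{CV}.

\begin{thm}\label{main}
Let $\phi$ be admissible and let the points be uniform. As $N=2k\to\infty$,
\be\label{bessel}
\Delta_N=\frac{c_\phi}{N^3}\Big(1+\mathcal O\big(L/\sqrt N\big)\Big)\int_0^\infty4r^3\Big[1-\big(1-rK_1(r)\big)^{k-1}\Big]dr,
\ee
and consequently
\be\label{expansion}
\Delta_N=\frac{c_\phi}{N^3}\Big[L^4+2L^3\log L+\Big(4\gamma+2\log\frac\pi8\Big)L^3+o(L^3)\Big].
\ee
The probability that $\bar h$ is not optimal is $(1+o(1))\,\kappa L^2/(8\lambda N)$.
\end{thm}

\begin{proof}
Use the standard representation $x_i=S_i/S_{N+1}$, where $S_i=\xi_0+\dots+\xi_{i-1}$ and the $\xi_i$ are independent exponential variables of mean one~\cite{Pyke}. Put $\varepsilon=L/\sqrt N$, and let $\Omega$ be the event that $|S_i-i|\le\varepsilon N$ for all $i\le N+1$. Since $\EE[e^{s(\xi_0-1)}]\le e^{s^2}$ for $|s|\le1/2$, Chernoff's inequality gives
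\[
\PP(\Omega^c)\le2(N+1)\,e^{-L^2/5},
\]
which decays faster than every power of $N$.

On $\Omega$ we have, uniformly in $i$,
\[
x_i=\frac iN+\mathcal O(\varepsilon),\qquad x_{i+1}-x_i=\frac{\xi_i}N\,(1+\mathcal O(\varepsilon)).
\]
All the arguments of $\phi'$ and $\phi''$ in~\eqref{Gj} and~\eqref{G0} are then $1/2+\mathcal O(\varepsilon)$. Hence, with deterministic implied constants,
\be\label{local}
G_j=\frac{\kappa\,\xi_j\xi_{j+k}}{N^2}\,(1+\mathcal O(\varepsilon))\quad(1\le j<k),\qquad
G_0=\frac{2\lambda\,\xi_k}{N}\,(1+\mathcal O(\varepsilon)).
\ee
No variable $\xi_i$ appears twice in~\eqref{local}. Therefore $M=\max_{1\le j<k}\xi_j\xi_{j+k}$ is independent of $\xi_k$ and has the law of $Z_{k-1}^2/4$.

Write $D=E_{\max}-E(\bar h)$. By~\eqref{excess}, on $\Omega$,
\be\label{sandwich}
(a_-M-b_+\xi_k)_+\le D\le(a_+M-b_-\xi_k)_+,
\ee
where $a_\pm=\kappa N^{-2}(1\pm C\varepsilon)$ and $b_\pm=2\lambda N^{-1}(1\pm C\varepsilon)$ for a suitable constant $C$.

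The three variables in~\eqref{sandwich} have second moments $\mathcal O(N^2)$. For the outer two this follows from Lemma~\ref{extreme}. For $D$, note that $0\le D\le\sum_{j\ge1}G_j$, and that each $G_j$ is a signed sum of four terms $\phi(x_{l+s}-x_l)$ with $|s-k|\le1$. These have bounded second moments for large $N$, by~\eqref{beta} with $\alpha=-2A$. By the Cauchy--Schwarz inequality, the contribution of $\Omega^c$ to each of the three expectations is smaller than every power of $1/N$.

For $t\ge0$ we have $\EE[(t-\xi_k)_+]=t-1+e^{-t}$, which differs from $t^2/2$ by at most $t^3/6$. Conditioning on $M$, we obtain, for $(a,b)=(a_\pm,b_\mp)$,
\be\label{conditional}
\EE\big[(aM-b\xi_k)_+\big]=\frac{a^2}{2b}\,\EE[M^2]+\mathcal O\Big(\frac{a^3}{b^2}\,\EE[M^3]\Big).
\ee
By Lemma~\ref{extreme}, the second term is $\mathcal O(L^2/N)$ times the first. Thus
\[
\Delta_N=\frac{\kappa^2}{4\lambda N^3}\,\EE[M^2]\,(1+\mathcal O(\varepsilon))
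=\frac{c_\phi}{N^3}\,\EE[Z_{k-1}^4]\,(1+\mathcal O(\varepsilon)).
\]
This is~\eqref{bessel}. Lemma~\ref{extreme} with $m=4$ and $\log(k-1)=L-\log2+\mathcal O(1/N)$ gives~\eqref{expansion}.

Finally,
\[
\PP(aM>b\xi_k)=\EE\big[1-e^{-aM/b}\big]=\frac ab\,\EE[M]\,\big(1+\mathcal O(L^2/N)\big).
\]
Since $\EE[M]\sim L^2/4$, the last claim follows from~\eqref{sandwich}.
\end{proof}

For $\phi(x)=x^p$, the cycle $\bar h$ thus fails to be optimal with probability asymptotic to $(1-p)L^2/(4N)$. Given that it fails, its mean loss is of order $L^2/N^2$.

\section{The accuracy of closed forms}\label{closed}

The term $2L^3\log L$ in~\eqref{expansion} comes from the factor $\sqrt r$ in the tail of a product of two spacings. We now show that no closed form can account for it.

\begin{thm}\label{barrier}
For $N=2k$ uniform points and edge cost $x^p$, let $\mathcal E_N$ be the average cost of the MaxTSP if $0<p<1$, and of the MinTSP if $p<0$. Every closed form $u\in\mathcal C$ satisfies
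\be\label{lower}
\limsup_{k\to\infty}\ \frac{N^3\,|\mathcal E_N-u_k|}{\log^3N\,\log\log N}\ \ge\ 2c_p=\frac{|p|(1-p)^2}{2^{p+2}}.
\ee
Equality holds for the holonomic sequence
\be\label{best}
u_k^*=\bar{\mathcal E}_N+\operatorname{sgn}(p)\,c_p\,\frac{H_N^4}{N^3}.
\ee
In particular $(\mathcal E_{2k})$ is not a closed form, and it satisfies no nontrivial linear recurrence with polynomial coefficients.
\end{thm}

\begin{proof}
Apply Theorem~\ref{main} to $\phi(x)=\operatorname{sgn}(p)\,x^p$. For large $N$ the averages are finite and $\mathcal E_N=\bar{\mathcal E}_N+\operatorname{sgn}(p)\Delta_N$. Since $H_N^4=L^4+\mathcal O(L^3)$,
\be\label{residual}
|\mathcal E_N-u_k^*|=(2c_p+o(1))\,\frac{L^3\log L}{N^3}.
\ee
This is the case of equality.

Suppose that for some $u\in\mathcal C$ the left side of~\eqref{lower} is $2c_p-\eta$, with $\eta>0$. The sequence
\[
v_k=\frac{N^3\,(u_k-u_k^*)}{H_N^3}
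\]
belongs to $\mathcal C$. By~\eqref{residual} and the triangle inequality,
\[
(\eta-o(1))\log L\le|v_k|\le(4c_p+o(1))\log L .
\]
As $\log L\sim\log\log k$, this contradicts Lemma~\ref{gap}.
\end{proof}

The theorem applies to each $p$ separately, and a closed form may involve arbitrary complex constants. So there is no exceptional exponent in these ranges, such as $p=1/2$ or $p=-1$, at which the even case has a closed form.

\section{Other distributions of the points}\label{other}

In this section $\phi(x)=x^p$ with $0<p<1$. The points are drawn independently from a non-atomic probability measure $\mu$ on $[0,1]$, with distribution function $F$. We write $\Delta_N(\mu)$ for $\EE[E_{\max}-E(\bar h)]$.

\subsection{Positive densities}

\begin{thm}\label{regular}
Suppose that $\mu$ has a positive Lipschitz density on $[0,1]$. Let $Q=F^{-1}$, and put
\begin{align*}
\kappa(q)&=\big|\phi''\big(Q(q+\tfrac12)-Q(q)\big)\big|\,Q'(q)\,Q'(q+\tfrac12),\qquad \kappa_*=\max_{0\le q\le1/2}\kappa(q),\\
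\lambda_*&=\tfrac12\,Q'(\tfrac12)\,\big[\phi'\big(Q(\tfrac12)\big)+\phi'\big(1-Q(\tfrac12)\big)\big].
\end{align*}
Then $\Delta_N(\mu)\sim\kappa_*^2L^4/(64\lambda_*N^3)$ as $N\to\infty$ through even values.
\end{thm}

\begin{proof}
Write $x_i=Q(S_i/S_{N+1})$ in the proof of Theorem~\ref{main}. The function $Q'$ is positive and Lipschitz, and $Q(q+\frac12)-Q(q)$ is bounded away from zero. Hence~\eqref{local} holds on $\Omega$ with $\kappa(j/N)$ and $\lambda_*$ in place of $\kappa$ and $\lambda$. The event $\Omega^c$ is negligible as before, since now $D\le2$. The steps~\eqref{sandwich} and~\eqref{conditional} give
\[
\Delta_N(\mu)\sim\frac{\EE[\widetilde M^2]}{4\lambda_*N^3},\qquad \widetilde M=\max_{1\le j<k}\kappa(j/N)\,\xi_j\xi_{j+k}.
\]
We have $\widetilde M\le\kappa_*M$. For every $\eta>0$, a positive fraction of the indices satisfy $\kappa(j/N)\ge\kappa_*-\eta$. Applying Lemma~\ref{extreme} to all the indices, and then to these indices alone, gives $\EE[\widetilde M^2]\sim\kappa_*^2L^4/16$.
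\end{proof}

\subsection{The worst case}
Let $\nu$ be the measure $|\phi''(v-u)|\,du\,dv$ on $\{0<u<v<1\}$, so that $G_j=\nu(R_j)$ for $1\le j<k$. Let $I_q=\{x:F(x)=q\}$. For $0<q<1$ this is a single point, unless the support of $\mu$ has a gap at the quantile $q$. Define
\be
J(\mu)=\sum_{0<q<1/2}\nu\big(I_q\times I_{q+1/2}\big).
\ee
At most countably many terms are nonzero.

\begin{thm}\label{worst}
For every non-atomic $\mu$ and every even $N\ge4$,
\be\label{universal}
\Delta_N(\mu)\le\frac{2\,(2^{1-p}-1)}{\sqrt N}.
\ee
For fixed $\mu$, as $N\to\infty$ through even values,
\be\label{limit}
\sqrt{\pi N/2}\;\Delta_N(\mu)\longrightarrow J(\mu).
\ee
The limit is the same if $\bar h$ is replaced by the cycle of largest average cost among all those specified in advance by the ranks of the points.
\end{thm}

\begin{proof}
Put $\beta_N=2^{-N}\binom Nk$. Then $\beta_N\le\sqrt{2/(\pi N)}$, and the two sides are asymptotically equal.

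We start with the upper bounds. Almost surely, a given pair $(u,v)$ lies in one of the disjoint rectangles $R_j$ exactly when $k$ points fall between $u$ and $v$ and at least one falls on each side. Let $m=F(v)-F(u)$. By~\eqref{excess},
\be\label{first}
\Delta_N(\mu)\le\sum_{j=1}^{k-1}\EE[G_j]\le\beta_N\int_{\{F(u)>0,\ F(v)<1\}}\big(4m(1-m)\big)^k\,d\nu .
\ee
For $k\ge2$ the integrand is at most $16m^2(1-m)^2\le\frac{64}{27}m$. By Fubini's theorem,
\[
\int m\,d\nu=\int\nu\big((0,z)\times(z,1)\big)\,d\mu(z)=\int\big[z^p+(1-z)^p-1\big]\,d\mu(z)\le2^{1-p}-1 .
\]
Since $\frac{64}{27}\sqrt{2/\pi}<2$, this proves~\eqref{universal}.

By dominated convergence, the integral in~\eqref{first} tends to the $\nu$-measure of $\bigcup_{0<q<1/2}I_q\times I_{q+1/2}$. The part of this union where $I_{q+1/2}$ is a single point has measure zero, by Fubini's theorem, and the rest is a countable disjoint union. So $\limsup\Delta_N(\mu)/\beta_N\le J(\mu)$.

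For the lower bound, fix a finite set $\mathcal Q\subset(0,1/2)$ and $\eta>0$. The images of the unordered points under $F$ are independent and uniform. For $q\in\mathcal Q$, let $\Omega_q$ be the event that exactly $k$ of them lie in $(q,q+\frac12)$. It has probability $\beta_N$.

Conditionally on $\Omega_q$, the number of images in a fixed interval $B$ is the sum of two independent binomial variables with $k$ trials each. Their success probabilities are $2|B\cap(q,q+\frac12)|$ and $2|B\setminus(q,q+\frac12)|$. The probability that this sum equals $k$ tends to zero, unless one success probability is $0$ and the other is $1$. That exception occurs neither for $B=(q',q'+\frac12)$ with $q'\in\mathcal Q\setminus\{q\}$, nor for $B=(0,t)$. The first choice gives $\PP(\Omega_{q'}\mid\Omega_q)\to0$. The second gives, by bounded convergence,
\[
\EE[x_{k+1}-x_k\mid\Omega_q]=\int_0^1\PP(\text{exactly $k$ points lie below }z\mid\Omega_q)\,dz\longrightarrow0 .
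\]
Moreover $G_0\le2(x_{k+1}-x_k)^p$, by subadditivity of $x^p$.

Thus, with conditional probability tending to one, no other $\Omega_{q'}$ occurs, $G_0\le\eta$, and there are images on both sides of $(q,q+\frac12)$. In that case $I_q\times I_{q+1/2}$ is contained in some $R_j$, and~\eqref{excess} gives
\[
E_{\max}-E(\bar h)\ge\nu(I_q\times I_{q+1/2})-\eta .
\]
These events are disjoint for different $q$, so
\[
\liminf_{N\to\infty}\frac{\Delta_N(\mu)}{\beta_N}\ge\sum_{q\in\mathcal Q}\big[\nu(I_q\times I_{q+1/2})-\eta\big].
\]
Letting $\eta\to0$ and then enlarging $\mathcal Q$ proves~\eqref{limit}.

Finally, by Lemma~\ref{cuts}, the average cost of a cycle specified by ranks exceeds that of $\bar h$ by at most $\max_{1\le j<k}\EE[G_j]$. For $1\le j<k$,
\[
\EE[G_j]=\beta_N\int_{\{m<1\}}\big(4m(1-m)\big)^k\binom kj\sigma^j(1-\sigma)^{k-j}\,d\nu,
\qquad\sigma=\frac{F(u)}{1-m}.
\]
For each $\sigma\in[0,1]$, the largest of these binomial probabilities over $1\le j<k$ tends to zero. Dominated convergence gives $\max_{1\le j<k}\EE[G_j]=o(\beta_N)$.
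\end{proof}

For an example, take $0<a<1/4$ and let $\mu$ be uniform on
\[
[0,a]\cup[\tfrac12-a,\tfrac12+a]\cup[1-a,1].
\]
Its two gaps lie at the quantiles $1/4$ and $3/4$, so
\be\label{example}
\Delta_N(\mu)\sim\big[2^{1-p}-(2a)^p-(1-2a)^p\big]\sqrt{\frac2{\pi N}} .
\ee
The bracket is positive by strict concavity. Hence the exponent in~\eqref{universal} cannot be improved, even for bounded densities and even with a different choice of the fixed cycle.

\section{Conclusions}\label{end}

We have determined the price of using the single cycle $\bar h$ in the MaxTSP on $[0,1]$ with edge cost $x^p$, $0<p<1$, and $N$ even:
\[
\EE\big[E_{\max}-E(\bar h)\big]\sim
\begin{cases}
\displaystyle\frac{p(1-p)^2}{2^{p+3}}\,\frac{\log^4N}{N^3}&\text{for uniform points},\\[1.1em]
\displaystyle\frac{\kappa_*^2}{64\lambda_*}\,\frac{\log^4N}{N^3}&\text{for a positive Lipschitz density},\\[1.1em]
\displaystyle J(\mu)\sqrt{\frac2{\pi N}}&\text{for non-atomic $\mu$ with }J(\mu)>0.
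\end{cases}
\]
The first line justifies, for even $N$, the two-term expansion of the average optimum stated in~\cite{CV}.

For uniform points the two parities differ in kind. The average for odd $N$ is a sum of two ratios of Gamma functions~\cite{CV}. For even $N$ it lies outside the class $\mathcal C$, and~\eqref{best} is a best approximation from that class in the sense of~\eqref{lower}. The same holds for the MinTSP with $p<0$. The lower bound concerns $\mathcal C$ only: expressions outside it, such as the Bessel integral~\eqref{bessel}, can be more accurate.

\appendix
\section{More about holonomic sequences}\label{app}

We prove Lemma~\ref{size}. A nonzero $u\in\mathcal P$ satisfies a recurrence of some order $d\ge1$ whose first and last coefficients are nonzero. The vector $Y(k)=(u_k,\dots,u_{k+d-1})^{\mathsf T}$ then solves, for large $k$, a companion system
\be\label{system}
Y(k+1)=\mathsf A(k)Y(k),\qquad \mathsf A\in GL_d(\mathbb C(k)).
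\ee

\subsection{Formal solutions}
We use the formal classification of such systems~\cite{Birkhoff,Praagman}; see also~\cite[Chapter~6]{vdPS}. It provides an integer $r\ge1$ and a formal fundamental matrix $\hat{\mathsf F}(k)\,k^{T}\,\mathsf D(k)$. Here $\hat{\mathsf F}\in GL_d(\mathbb C((k^{-1/r})))$, the matrix $\mathsf D=\operatorname{diag}(e_1,\dots,e_d)$ has entries of the form
\[
e(k)=\exp\Big(a_0k\log k+\sum_{j=1}^ra_jk^{j/r}+\theta\log k\Big),\qquad a_0\in\tfrac1r\mathbb Z,\quad a_1,\dots,a_r,\theta\in\mathbb C,
\]
and $T$ is a constant nilpotent matrix commuting with $\mathsf D$. Explicitly, with $\Lambda(k)=\mathsf D(k+1)\mathsf D(k)^{-1}$,
\be\label{formal}
\hat{\mathsf F}(k+1)^{-1}\mathsf A(k)\hat{\mathsf F}(k)=(1+1/k)^T\Lambda(k)
\ee
as Laurent series in $k^{-1/r}$.

We may take $\operatorname{Im}a_r\in[-\pi,\pi)$. By moving powers of $k^{1/r}$ into $\hat{\mathsf F}$, we may also assume that $e_i/e_j$ is an integer power of $k^{1/r}$ only if $e_i=e_j$. Group the indices into classes $I$ on which $e_i$ has a common value $e_I$.

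Let $\hat f_1,\dots,\hat f_d\in\mathbb C((k^{-1/r}))[\log k]$ be the entries of the first row of $\hat{\mathsf F}k^T$. Within each class they are linearly independent over $\mathbb C$. Indeed, each coordinate of a formal solution of a companion system is the shift of the previous one. So a solution with zero first coordinate is zero, whereas $\hat{\mathsf F}k^T$ is invertible.

Every nontrivial combination of the $\hat f_i$, $i\in I$, therefore has a leading term $c\,k^s(\log k)^t$ with $c\ne0$. Only finitely many exponents $s$ occur, since series with distinct leading exponents are linearly independent.

\subsection{True solutions}
We follow the discrete Levinson argument (compare~\cite{BL}). Fix a large integer $m$. Let $\mathsf F$ be a truncation of $\hat{\mathsf F}$ beyond the order $k^{-m}$, and substitute $Y=\mathsf F(k)k^TV$ in~\eqref{system}. If the truncation is late enough, \eqref{formal} gives
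\[
V(k+1)=\Lambda(k)\big(\mathrm{Id}+\mathsf R(k)\big)V(k),\qquad \mathsf R(k)=\mathcal O(k^{-m-2}).
\]
Fix $i$, let $\mathbf v_i$ be the $i$-th coordinate vector, and look for a solution of the form $V=e_i(k)\,(\mathbf v_i+k^{-m}z(k))$. With $\omega_j(k)=k^me_j(k)/e_i(k)$, the equation becomes
\[
z_j(k+1)=\frac{\omega_j(k+1)}{\omega_j(k)}\big[z_j(k)+\eta_j(k)\big],\qquad \eta(k)=\mathsf R(k)\big(k^m\mathbf v_i+z(k)\big).
\]
Each $|\omega_j|$ is monotone for $k\ge k_0$, if $k_0$ is large. According to whether it is nonincreasing or not, we impose
\[
z_j(k)=\sum_{k_0\le l<k}\frac{\omega_j(k)}{\omega_j(l)}\,\eta_j(l)
\qquad\text{or}\qquad
z_j(k)=-\sum_{l\ge k}\frac{\omega_j(k)}{\omega_j(l)}\,\eta_j(l).
\]
Either formula implies the equation for $z_j$. All the ratios have modulus at most one, and $\sum_ll^m\|\mathsf R(l)\|$ converges. For large $k_0$ the right sides therefore define a contraction on bounded sequences, and there is a bounded solution $z$.

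The $d$ solutions so obtained form a matrix $(\mathrm{Id}+\mathcal O(k^{-m}))\mathsf D(k)$, so they are a basis. The first coordinate of the $i$-th corresponding solution of~\eqref{system} is
\[
e_i(k)\big(f_i(k)+\mathcal O(k^{C-m})\big),
\]
where $f_i$ is the truncation of $\hat f_i$ and $C$ does not depend on $m$. Choose $m$ so large that $-m$ and $C-m$ are below all the leading exponents $s$ found above. Expanding $u$ in this basis gives
\be\label{terms}
u_k=\sum_Ie_I(k)\,k^{s_I}(\log k)^{t_I}\,(c_I+o(1)),\qquad c_I\ne0,\quad s_I\in\tfrac1r\mathbb Z,
\ee
where the sum runs over a nonempty set of classes.

\subsection{Absence of cancellation}
Each $|e_I(k)|\,k^{s_I}(\log k)^{t_I}$ is a scale. Let $W$ be the largest of them. Keeping only the classes which attain it,
\[
\frac{u_k}{W(k)}=\sum_Ic_I\chi_I(k)+o(1),\qquad \chi_I=\frac{e_I}{|e_I|}.
\]
In particular $u/W$ is bounded. For two different classes in this sum, $\chi_I\overline{\chi_{I'}}=e^{\mathrm i\psi}$, where
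\[
\psi(k)=\sum_{j=1}^rb_jk^{j/r}+b\log k
\]
has real coefficients and $|b_r|<2\pi$. The coefficients are not all zero, since otherwise $e_I/e_{I'}$ would be an integer power of $k^{1/r}$. We claim that
\be\label{orth}
\sum_{k\le n}\frac{e^{\mathrm i\psi(k)}}k=o(\log n).
\ee
If $b_r\ne0$, then $e^{\mathrm i\psi(k+1)}=e^{\mathrm ib_r}e^{\mathrm i\psi(k)}+o(1)$. Shifting the index shows that $1-e^{\mathrm ib_r}$ times the sum is $o(\log n)$, and this factor is nonzero.

If $b_r=0$, the derivative of $e^{\mathrm i\psi(x)}/x$ is integrable on $[1,\infty)$. The sum then differs by $\mathcal O(1)$ from $\int_0^{\log n}e^{\mathrm i\psi(e^y)}dy$. The derivative of the phase $\psi(e^y)$ is eventually monotone and bounded away from zero, so an integration by parts shows that this integral is bounded. This proves~\eqref{orth}.

It follows that
\[
\frac1{\log n}\sum_{k_0\le k\le n}\frac1k\,\Big|\frac{u_k}{W(k)}\Big|^2\longrightarrow\sum_I|c_I|^2>0 .
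\]
So $u_k/W(k)$ does not tend to zero, and Lemma~\ref{size} is proved. \qed

\begin{thebibliography}{99}

\bibitem{MP} M.~M\'ezard and G.~Parisi, A replica analysis of the travelling salesman problem, \emph{J. Physique} 47 (1986), 1285--1296.

\bibitem{KM} W.~Krauth and M.~M\'ezard, The cavity method and the travelling-salesman problem, \emph{Europhys. Lett.} 8 (1989), 213--218.

\bibitem{Wastlund} J.~W\"astlund, The mean field traveling salesman and related problems, \emph{Acta Math.} 204 (2010), 91--150.

\bibitem{Supnick} F.~Supnick, Extreme Hamiltonian lines, \emph{Ann. of Math.} 66 (1957), 179--201.

\bibitem{CV} S.~Caracciolo and C.~Vanoni, Exact cost of the Euclidean Maximum Traveling Salesman Problem in one dimension, arXiv:2610.26536 (2026).

\bibitem{QS} L.~V. Quintas and F.~Supnick, Extreme Hamiltonian circuits. Resolution of the convex-even case, \emph{Proc. Amer. Math. Soc.} 16 (1965), 1058--1061.

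\bibitem{Kalmanson} K.~Kalmanson, Edgeconvex circuits and the traveling salesman problem, \emph{Canad. J. Math.} 27 (1975), 1000--1010.

\bibitem{CDMV} S.~Caracciolo, A.~Di~Gioacchino, E.~M. Malatesta and C.~Vanoni, Average optimal cost for the Euclidean TSP in one dimension, \emph{J. Phys. A} 52 (2019), 264003; arXiv:1811.08265.

\bibitem{FGS} P.~Flajolet, S.~Gerhold and B.~Salvy, On the non-holonomic character of logarithms, powers, and the $n$th prime function, \emph{Electron. J. Combin.} 11(2) (2005), A2; arXiv:math/0501379.

\bibitem{Stanley} R.~P. Stanley, Differentiably finite power series, \emph{European J. Combin.} 1 (1980), 175--188.

\bibitem{CF} V.~Chepoi and B.~Fichet, A note on circular decomposable metrics, \emph{Geom. Dedicata} 69 (1998), 237--240.

\bibitem{CFT} G.~Christopher, M.~Farach and M.~Trick, The structure of circular decomposable metrics, in \emph{Algorithms -- ESA '96}, Lecture Notes in Computer Science 1136, Springer, 1996, 486--500.

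\bibitem{DLMF} F.~W.~J. Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{BT} G.~D. Birkhoff and W.~J. Trjitzinsky, Analytic theory of singular difference equations, \emph{Acta Math.} 60 (1933), 1--89.

\bibitem{Pyke} R.~Pyke, Spacings, \emph{J. Roy. Statist. Soc. Ser. B} 27 (1965), 395--449.

\bibitem{Birkhoff} G.~D. Birkhoff, Formal theory of irregular linear difference equations, \emph{Acta Math.} 54 (1930), 205--246.

\bibitem{Praagman} C.~Praagman, The formal classification of linear difference operators, \emph{Indag. Math.} 45 (1983), 249--261.

\bibitem{vdPS} M.~van der Put and M.~F. Singer, \emph{Galois Theory of Difference Equations}, Lecture Notes in Mathematics 1666, Springer, 1997.

\bibitem{BL} Z.~Benzaid and D.~A. Lutz, Asymptotic representation of solutions of perturbed systems of linear difference equations, \emph{Stud. Appl. Math.} 77 (1987), 195--221.

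\end{thebibliography}
\end{document}
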